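# On Depth–3 Threshold Circuits for Parity: The Edge Complexity for Small Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Paturi and Saks constructed threshold circuits for parity that trade edges for depth, and set out to show that their trade–off is best possible. This has been known only for depth 2. We confirm it for depth 3 when the weights are small. A depth–3 threshold circuit for the parity of $n$ variables, with integer weights of magnitude $n^{o(1)}$ at the first level and $2^{n^{o(1)}}$ at the other two, has at least $n^{3/2-o(1)}$ edges. The construction achieves $O(n^{3/2})$ with weights $\pm1$, and the best previous lower bound was about $n^{4/3}$. The main tool is a plank theorem for the cube, which we prove by a random walk.

## 1 Introduction

An extra layer in a network of threshold gates can save many connections, and parity is the standard function on which to measure the saving. Paturi and Saks [10] showed that $O(n^2)$ edges suffice at depth 2, and that the excess of the exponent over 1 can be made to decay with the depth like a power of the golden ratio. At depth 3 their construction has $O(n^{3/2})$ edges. They aimed to prove the construction optimal. For polynomially bounded weights they did so at depth 2, up to logarithmic factors, and announced a lower bound of $\Omega(n^{1.2-\epsilon})$ at depth 3.

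Impagliazzo, Paturi and Saks [6] proved superlinear bounds for every fixed depth and arbitrary weights. Recent progress on slicing the edges of the hypercube, by Yehuda and Yehudayoff [12], Xie [11], and Wang and Zhang (see [13]), has given $\Omega(n^2/\log n)$ at depth 2 for arbitrary weights. Zhou and Li [13] then obtained $\tilde\Omega(n^{1+1/(2^{d-1}-1)})$ at depth $d$, which is $\tilde\Omega(n^{4/3})$ at depth 3. To our knowledge, the correct exponent was not known at any depth above 2, even for weights $\pm1$.

We show that the exponent at depth 3 is $3/2$, provided that the weights are integers of magnitude $n^{o(1)}$ at the first level and $2^{n^{o(1)}}$ above it. More generally, suppose that at most $nK$ edges enter the first level of such a circuit and at most $nK'$ enter the second, where $K,K'\ge1$. We prove that $KK'\ge n^{1-o(1)}$, which the construction matches for every $K$ between 1 and $n$. Our bound deteriorates as the first–level weights grow, and we do not settle polynomially large first–level weights or any depth above 3.

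The restriction arguments of [6,13] eliminate one level at a time. They lose strength because many first–level gates survive a restriction, and [13] shows that this is unavoidable for restrictions of the kind used there. Our proof does not bound the number of survivors. It arranges instead that almost every second–level gate ignores some of the remaining variables, with different gates ignoring different variables. It then constructs a distribution under which the exceptional gates are constant and all the others are nearly uncorrelated with parity. This is impossible if the output gate is correct.

## 2 Depth–3 Circuits for Parity: Upper Bounds

We represent Boolean values by $\pm1$. A *threshold gate* with inputs $y_1,\ldots,y_r$ computes $\mathrm{sgn}(\sum_i w_iy_i-\theta)$. The *weights* $w_i$ are nonzero integers, and we take the *threshold* $\theta$ in $\mathbf Z+\frac12$. Bounds on weights do not apply to thresholds. Passing to the values 0 and 1 changes only the thresholds.

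A *threshold circuit* is a directed acyclic graph, without parallel edges, whose sources are the variables and whose other nodes are threshold gates. Variables have *level* 0, and the level of a gate exceeds the largest level of its inputs by one. The *depth* is the level of the output gate. We assume that circuits are *layered*, so that each edge joins consecutive levels. At depth 3 this can be arranged by inserting gates with one input of weight 1, which at most triples the number of edges. The *parity* functions are $\pm\chi$, where $\chi(x)=\prod_i x_i$.

We recall the depth–3 case of the construction in [10]. The parity of $s$ variables depends only on their sum $X$, and it changes by $\pm2$ between consecutive values of $X$. It is therefore a constant plus a signed sum of $s$ gates of the form $\mathrm{sgn}(X-\theta)$.

Divide the $n$ variables into $t=\lceil n/s\rceil$ blocks of size at most $s$, and place these gates for each block at level 1. The sum of the $t$ block parities is then an affine function of the $n$ first–level gates. We compare this sum with $t$ thresholds at level 2 and combine the results at level 3.

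**Theorem 1 ([10])** *For $1\le s\le n$, parity has a depth–3 threshold circuit with weights $\pm1$ in which at most $ns$ edges enter level 1, at most $n\lceil n/s\rceil$ enter level 2, and $\lceil n/s\rceil$ enter the output.*

The choice $s=\lceil\sqrt n\rceil$ gives $O(n^{3/2})$ edges.

## 3 Depth–3 Circuits for Parity: Lower Bounds

Sections 3.1–3.3 concern families of linear forms. We discard a few coordinates, chosen without knowledge of the thresholds. For any thresholds, we then find a distribution under which every form has constant sign, and which changes only moderately when any one remaining coordinate is flipped. We apply this to the first level in section 3.4 and to the second level in section 3.5.

Throughout, $n$ is sufficiently large and $\lambda=\log_2 n$. Sets of coordinates have size at most $n$, and families of vectors have at most $n^2$ members, counted with multiplicity. We write $A\preceq B$ if $B-A$ is positive semidefinite. We use the following standard form of Azuma's inequality.

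**Fact 1** *Let $X_1,X_2,\ldots$ be a finite sequence of random variables. Suppose that $\mathbf E[e^{sX_t}\mid\text{past}]\le e^{s^2v_t/2}$ for all real $s$, where $v_t$ is determined by the past and $\sum_tv_t\le v$ always. Then $|\sum_tX_t|\le\lambda\sqrt v$ except with probability at most $2e^{-\lambda^2/2}$.*

The hypothesis on $X_t$ holds for a centered 1–Lipschitz function of a Gaussian of variance $v_t$. It also holds for a centered variable confined to an interval of length $2\sqrt{v_t}$.

### 3.1 Balanced Sets of Coordinates

For a positive definite matrix $H$, define

$$|w|_H=(w^TH^{-1}w)^{1/2}=\max_{z\ne0}\frac{w\cdot z}{(z^THz)^{1/2}}.$$

The second expression shows that $|w_i|\le|w|_H\sqrt{H_{ii}}$. It also shows that $|w|_H$ does not increase when $w$ and $H$ are both restricted to a subset of the coordinates.

Let $\mathcal G$ be a family of integer vectors indexed by a set $V$, and let $0<h\le1$. We call $I\subseteq V$ *$h$–balanced* for $\mathcal G$ if there is a positive definite matrix $H$, indexed by $I$ and with diagonal entries at most $h$, such that

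$$\sum_w\frac{ww^T}{|w|_H^2}\preceq2H^2.\tag{1}$$

Here $w$ ranges over the nonzero restrictions to $I$ of the members of $\mathcal G$. Condition (1) is a form of the symmetrization used by Ball [2] in his plank theorem. The removal of heavy coordinates before a plank argument appears in [12].

The next lemma allows the family to grow as coordinates are removed.

**Lemma 1** *Let $k,W\ge1$ and $\rho\ge3k\log_2(nW)/h$. Suppose that each $I\subseteq V$ with $|V\setminus I|\le\rho$ is assigned a family $\mathcal G(I)$ of at most $k$ integer vectors with entries of magnitude at most $W$. Suppose also that $\mathcal G(I)\subseteq\mathcal G(I')$ whenever $I'\subseteq I$. Then some such $I$ is $h$–balanced for $\mathcal G(I)$.*

**Proof:** With all vectors restricted to $I$, put

$$\Phi(I,\mathcal G)=\min_{H\succ0}\Big(\mathrm{tr}\,H+n^{-4}\,\mathrm{tr}\,H^{-1}+\sum_{w\in\mathcal G}\ln(1+|w|_H^2)\Big).$$

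The minimum is attained, since the expression tends to infinity when an eigenvalue of $H$ tends to 0 or to infinity. Setting the gradient to zero gives

$$H^2=n^{-4}\,\mathrm{Id}+\sum_{w\in\mathcal G}\frac{ww^T}{1+|w|_H^2}.$$

If the minimizer has all diagonal entries at most $h$, then $|w|_H\ge1$ for every nonzero integer vector $w$, and (1) follows.

We have $\Phi\ge0$, and $H=n^{-2}\,\mathrm{Id}$ shows that $\Phi(V,\emptyset)\le1$. Adding a vector to $\mathcal G$ raises $\Phi$ by at most $c=1+\ln(1+n^2W^2)$, as we see by replacing $H$ with $H+\mathrm{Id}/n$. If the minimizer has $H_{ii}>h$, then deleting $i$ from $I$ lowers $\Phi$ by more than $h$, as we see by restricting $H$.

Start with $I=V$, and delete such a coordinate as long as the minimizer for $(I,\mathcal G(I))$ has one. At most $k$ vectors are ever added, so the number of deletions is at most $(1+kc)/h\le\rho$. ∎

### 3.2 Avoiding Planks by a Random Walk

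Under condition (1), the method of Bang [3] and Ball [2] gives a point of small Euclidean norm that is far from all the given hyperplanes. We need a point all of whose coordinates are small.

We obtain it from a martingale, which takes a random step whenever it is near a crowded set of hyperplanes. Each such step raises the expected distance to every hyperplane of the set, and this limits the number of steps. The argument is a discrete version of Tanaka's formula for local time. We use the parameters

$$J=\lceil\lambda^{1/3}\rceil,\qquad T=(5n)^{1/J},\qquad\gamma=\frac1{4J^2},\qquad G=(4\lambda)^J,$$

$$\kappa=\frac{21\lambda^2G}{\gamma^2},\qquad\Lambda=4T(4\kappa)^J.$$

Note that $\Lambda=2^{O(\log^{2/3}n\,\log\log n)}=n^{o(1)}$.

**Lemma 2** *Let $H$ be positive definite with diagonal entries at most $h\le1$, and let the nonzero vectors $w_g$ satisfy (1). For any real numbers $\theta_g$ and any $\omega>0$, there is a point $a$ with $\|a\|_\infty\le\Lambda\omega\sqrt h$ such that $|w_g\cdot a-\theta_g|\ge\omega|w_g|_H$ for every $g$.*

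**Proof:** By scaling we may take $\omega=1$. Put

$$y=H^{1/2}a,\qquad u_g=\frac{H^{-1/2}w_g}{|w_g|_H},\qquad\tau_g=u_g\cdot y-\frac{\theta_g}{|w_g|_H}.$$

The $u_g$ are unit vectors with $\sum_gu_gu_g^T\preceq2H$, and we want $|\tau_g|\ge1$ for all $g$.

*Bundles.* For $1\le k\le J$, let $P_k$ be the projection onto the eigenspaces of $H$ with eigenvalue at least $T^{k-1}/4$. A *bundle of order $k$* is a set $F$ of indices, together with an orthogonal projection $\Pi\preceq P_k$, such that

$$\sum_{g\in F}(\Pi u_g)(\Pi u_g)^T\preceq T^k\,\Pi\qquad\text{and}\qquad\|\Pi u_g\|^2\ge(J+k)\gamma\ \text{ for }g\in F.$$

Let $v$ be the component of $u_g$ in the eigenspaces with eigenvalue below $1/4$. Then $\|v\|^4=(u_g\cdot v)^2\le2v^THv\le\|v\|^2/2$, so $\|v\|^2\le1/2$. All eigenvalues of $H$ are at most $\mathrm{tr}\,H\le n<T^J/4$. Hence for some $k$, the component of $u_g$ in the eigenspaces with eigenvalue in $[T^{k-1}/4,T^k/4)$ has squared length at least $1/(2J)=2J\gamma$.

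Assign each $g$ to one such $k$. The indices assigned to $k$, with the projection onto these eigenspaces, form the *initial bundle* of order $k$.

We start at $y=0$ and run phases $k=J,J-1,\ldots,1$. Phase $k$ handles the initial bundle of order $k$ and the bundles of order $k$ produced by phase $k+1$. Each bundle will produce at most $3\lambda$ new ones, so no phase handles more than $G$ bundles.

*The walk in phase $k$.* Put $\omega_k=2(4\kappa T)^{k-1}$, and call $g$ *near* if $|\tau_g|\le\omega_k$. A *core* of a bundle $(F,\Pi)$ is a nonempty set $S\subseteq F$ of near indices such that

$$\sum_{g'\in S}(\Pi u_g\cdot\Pi u_{g'})^2\ge\gamma^2T^{k-1}\qquad\text{for every }g\in S.$$

While some bundle of the phase has a core $S$, we choose one and add to $y$ the vector

$$\frac{\omega_k}{\gamma\,T^{(k-1)/2}}\sum_{g\in S}\xi_g\,\Pi u_g,$$

where the $\xi_g$ are fresh independent standard Gaussians. We abort if some index has belonged to $\lfloor21\kappa T\rfloor$ of the chosen cores. Thus the number of steps is bounded.

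Put $\sigma=\kappa T\omega_k/\lambda$. The conditional covariance matrices of the steps sum to at most

$$\frac{\omega_k^2}{\gamma^2T^{k-1}}\cdot21\kappa T\cdot G\,T^kP_k=\sigma^2P_k.$$

We have $a_i=(H^{-1/2}e_i)\cdot y$ and $\|P_kH^{-1/2}e_i\|^2\le16\,T^{-2(k-1)}H_{ii}$. By fact 1 and a union bound, there is an outcome of the phase in which the following hold for every coordinate $i$ and every index $g$, whether or not $g$ is in a current bundle:

1. The net change of $a_i$ has magnitude at most $4\lambda\sigma T^{-(k-1)}\sqrt h=2T(4\kappa)^k\sqrt h$.
2. The net change of $\tau_g$ has magnitude at most $\lambda\sigma=\kappa T\omega_k$.
3. The net change of $|\tau_g|$ differs from the sum of its conditionally expected increments by at most $\kappa T\omega_k$.

Fix such an outcome. By items 2 and 3, the conditionally expected increments of $|\tau_g|$ sum to at most $2\kappa T\omega_k$. Each of them is nonnegative by convexity.

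When $g$ is in the chosen core, $|\tau_g|\le\omega_k$ and $\tau_g$ receives a centered Gaussian increment of variance at least $\omega_k^2$. For a standard Gaussian $\xi$, the quantity $\mathbf E|\tau+s\xi|-|\tau|$ increases with $s>0$ and decreases with $|\tau|$. It exceeds $s/10$ when $|\tau|=s$. So $g$ belongs to at most $20\kappa T$ chosen cores. The phase is therefore not aborted, and it ends with no cores.

*New bundles.* At the end of the phase we retire the indices of its bundles that are not near. If $k=1$, a single near index would be a core, so all indices are retired.

If $k>1$, let $S$ be any nonempty set of near indices of a bundle $(F,\Pi)$, and put $A=\sum_{g\in S}(\Pi u_g)(\Pi u_g)^T$. No subset of $S$ is a core. Removing one violating index at a time, we get

$$\mathrm{tr}\,A^2=\sum_{g,g'\in S}(\Pi u_g\cdot\Pi u_{g'})^2\le2\gamma^2T^{k-1}|S|.$$

Let $P\preceq\Pi$ be the projection onto the eigenspaces of $A$ with eigenvalue above $T^{k-1}$. Then

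$$\sum_{g\in S}\|Pu_g\|^2=\mathrm{tr}(PA)\le2\gamma^2|S|.$$

Hence at least half of the indices in $S$ have $\|Pu_g\|^2\le\gamma$. These indices, with the projection $\Pi-P$, form a bundle of order $k-1$. Repeating this on the rest divides the near indices of $F$ into at most $3\lambda$ bundles of order $k-1$.

*Conclusion.* An index retired in phase $k$ has $|\tau_g|>\omega_k$ at that time. The later phases change $\tau_g$ by at most $\sum_{j<k}\kappa T\omega_j\le\omega_k/2$, so finally $|\tau_g|\ge1$. Summing item 1 over the phases gives $|a_i|\le\Lambda\sqrt h$. ∎

### 3.3 Smooth Distributions and Parity

For a distribution $\mu$ on $\{\pm1\}^I$, let $\mu^i$ be its image under flipping coordinate $i$. We call $\mu$ *smooth* if $\mu$ and $\mu^i$ have total variation distance at most $1/2$ for every $i\in I$.

We round the point of lemma 2 to a vertex by an analogue of Klein's randomized rounding for lattices [7]. Roundings with similar subgaussian error are known from discrepancy theory [4]. We also need the rounding to be smooth.

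**Lemma 3** *Let $H$ be a positive definite matrix indexed by $I$, with diagonal entries at most $h\le(20\lambda)^{-2}$, and let $\|a\|_\infty\le1/20$. For any family of vectors $w_g$, there is a smooth distribution on $\{\pm1\}^I$ such that every $x$ in its support satisfies $|w_g\cdot(x-a)|\le2\lambda|w_g|_H$ for all $g$.*

**Proof:** Order $I$ and write $Q=\mathrm{Id}+H=U^T\mathrm{diag}(d)\,U$, where $U$ is lower triangular with unit diagonal. The vector $z=U^{-1}e_i$ has $z_i=1$, so $d_i=z^TQz\ge1$. Since $d_i+\sum_{k>i}d_kU_{ki}^2=Q_{ii}\le1+h$, we have

$$\sum_{k>i}U_{ki}^2\le h\qquad\text{and}\qquad U^{-1}U^{-T}\preceq(1+h)Q^{-1}.$$

As $Q^{-1}\preceq\mathrm{Id}$ and $Q^{-1}\preceq H^{-1}$, the second inequality gives

$$\sum_{i<k}(U^{-1})_{ki}^2\le h\qquad\text{and}\qquad\|U^{-T}w_g\|^2\le2|w_g|_H^2.\tag{2}$$

Choose $x_1,x_2,\ldots$ in turn. Put $b_k=a_k-\sum_{i<k}U_{ki}(x_i-a_i)$, let $c_k$ be the point of $[-\frac1{10},\frac1{10}]$ nearest to $b_k$, and let $x_k=\pm1$ have conditional mean $c_k$. Call the resulting distribution $\nu$, and put $\epsilon_k=x_k-c_k$. By (2) and fact 1, with probability $1-o(1)$ we have, for all $k$ and $g$,

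$$\Big|\sum_{i<k}(U^{-1})_{ki}\,\epsilon_i\Big|\le\frac1{20}\qquad\text{and}\qquad|w_g\cdot U^{-1}\epsilon|\le2\lambda|w_g|_H.\tag{3}$$

On this event $c_k=b_k$ for every $k$, by induction. Indeed $U(x-a)=x-b$ always holds. So if $c_i=b_i$ for all $i<k$, then $b_k-a_k=\sum_{i<k}(U^{-1})_{ki}\epsilon_i$, and hence $|b_k|\le1/10$. It follows that $x-a=U^{-1}\epsilon$, and (3) gives the required inequalities.

Now compare the conditional means of $x_k$ under $\nu$ and $\nu^i$, given the same earlier coordinates. They agree for $k<i$, differ by at most $1/5$ for $k=i$, and differ by at most $2|U_{ki}|$ for $k>i$. The relative entropy between $\pm1$ variables with means $c$ and $c'$ is at most $(c-c')^2/(1-c'^2)$. By the chain rule, the relative entropy between $\nu$ and $\nu^i$ is at most $(0.04+4h)/0.99$.

By Pinsker's inequality, $\nu$ and $\nu^i$ have total variation distance below $1/5$. Hence $\nu$ conditioned on (3) is smooth. ∎

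For an integer $D\ge1$, put $h_D=(60\Lambda D\lambda)^{-2}$. The last two lemmas combine into our plank theorem.

**Lemma 4** *Let $I$ be $h_D$–balanced for a family of vectors $w_g$, and let $I_1,\ldots,I_D$ be a partition of $I$. For any real numbers $\theta_g$, there are smooth distributions $\mu_s$ on $\{\pm1\}^{I_s}$ with the following property. If $w_g$ does not vanish on $I$, then $\sum_{i\in I}w_{gi}x_i-\theta_g$ is nonzero and has constant sign on the support of $\mu_1\times\cdots\times\mu_D$.*

**Proof:** Restrict the vectors to $I$ and apply lemma 2 with $\omega=3D\lambda$. This gives a point $a$ with $\|a\|_\infty\le1/20$. Apply lemma 3 to the restrictions of $H$, $a$ and the $w_g$ to each $I_s$. On the support of the product we have $|w_g\cdot(x-a)|\le2D\lambda|w_g|_H$, whereas $|w_g\cdot a-\theta_g|\ge3D\lambda|w_g|_H$. ∎

A function *ignores* a variable if it does not depend on it. Such a function is orthogonal to parity under the uniform distribution, which is the basis of the classical degree arguments [9,1]. For products of smooth distributions there is an approximate version.

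**Lemma 5** *Let $\mu=\mu_1\times\cdots\times\mu_D$, where $\mu_s$ is smooth on $\{\pm1\}^{I_s}$. If $|f|\le1$ and $f$ ignores a variable $i_s\in I_s$ for each $s$, then $|\mathbf E_\mu[\chi f]|\le2^{-D}$.*

**Proof:** Flipping $i_s$ negates $\chi f$. So the sum $\sum_x\mu(x)\chi(x)f(x)$ is unchanged when each factor $\mu_s$ is replaced by $(\mu_s-\mu_s^{i_s})/2$. Each of these signed measures has total absolute mass at most $1/2$. ∎

### 3.4 Restricting the First Level

We first deduce that hyperplanes with well spread supports cannot cover the cube. Questions of this kind originate with Linial and Radhakrishnan [8].

The *support* of a hyperplane is the set of coordinates on which its normal is nonzero. The *load* of a coordinate is the sum of $1/|\text{support}|$ over the hyperplanes whose support contains it. Put $R=6\lambda/h_1=n^{o(1)}$.

**Lemma 6** *Consider hyperplanes whose normals are nonzero integer vectors with entries of magnitude at most $n$. If every coordinate has load at most $1/(2R)$, then some vertex of the cube lies on none of them.*

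**Proof:** We use induction on the number $m$ of hyperplanes, the case $m=0$ being trivial. Note that $m\le n$, since $m$ is the sum of the loads. By lemma 1, there is a set $B$ of at most $Rm$ coordinates whose complement is $h_1$–balanced for the normals.

The number of hyperplanes supported inside $B$ is at most the total load of $B$, and hence at most $m/2$. By induction we can fix the coordinates in $B$ so as to avoid these hyperplanes. Lemma 4 with $D=1$ then gives values for the other coordinates that avoid the rest. ∎

Now consider a layered depth–3 circuit in which at most $nK$ edges enter level 1 and at most $nK'$ enter level 2, where $K,K'\ge1$ and $KK'\le n$. Each of these levels has at most $n^2$ gates. Suppose that the first–level weights have magnitude at most $M\le n$, and put

$$\eta=\frac1{8MR\lambda},\qquad p=\frac\eta{200K},\qquad q=\frac\eta{300K'},\qquad N=p\lfloor n/2\rfloor,\qquad\Delta=qN.$$

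**Lemma 7** *If $\Delta\ge\lambda^2$, we can fix all variables outside a set $V$ of size at least $0.7N$ so that the restricted circuit has the following properties.*

*(a) Every first–level gate depends on at most one variable.*

*(b) For every $I\subseteq V$ with $|I|\ge N/2$, all but at most $20/q$ of the second–level gates ignore at least $\Delta/4$ variables of $I$.*

**Proof:** Keep $\lfloor n/2\rfloor$ variables of outdegree at most $2K$, and fix the others arbitrarily. We write $i\in g$ if the kept variable $i$ feeds the first–level gate $g$. Let $f_g$ be the number of such variables, and let $\phi_g$ be the outdegree of $g$. Then $\sum_g\phi_g\le nK'$.

Put each kept variable in a set $S$ with probability $p$. *Mark* each pair $(i,j)$ of a kept variable and a second–level gate with probability $q$. All these choices are independent.

We say that $i\in S$ *demands* a gate $g\ni i$ if $g$ contains another variable of $S$, or if $g$ feeds a gate $j$ for which $(i,j)$ is marked. Let $\sigma_i$ be the sum of $1/f_g$ over the gates that $i$ demands, and let

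$$V=\{i\in S:\sigma_i\le\eta\}.$$

Given that $i\in S$, it demands $g\ni i$ with probability at most $pf_g+q\phi_g$. Therefore

$$\mathbf E\sum_{i\in S}\sigma_i\le p\sum_g(pf_g+q\phi_g)\le p\big(2pK\lfloor n/2\rfloor+qnK'\big)\le\eta N/50.$$

By Markov's inequality, $|S\setminus V|\le N/5$ with probability at least $0.9$. Each of the following holds with probability $1-o(1)$.

1. $0.9N\le|S|\le1.1N$. This is a Chernoff bound, since $N\ge\lambda^2$.

2. Every gate with $f_g\ge\lambda^2$ has at most half of its variables in $S$. One gate fails with probability at most $(4p)^{f_g/2}$.

3. For every kept variable $v$,
$$\sum_{i\in S}\min\Big(\eta,\sum_{g\ni i,v}1/f_g\Big)\le\eta\lambda.$$
This is a sum of independent terms in $[0,\eta]$ with total mean at most $2pK\le\eta$. So one variable fails with probability at most $(e/\lambda)^\lambda$.

4. For every $I\subseteq S$ with $|I|\ge N/2$, at most $20/q$ gates $j$ have fewer than $\Delta/4$ marked pairs $(i,j)$ with $i\in I$.

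To verify item 4, fix $S$ satisfying item 1 and fix $I$. Each $j$ has too few marks with probability at most $e^{-\Delta/16}$, independently of the others. So $\lceil20/q\rceil$ gates do so with probability at most $(n^2e^{-\Delta/16})^{\lceil20/q\rceil}\le e^{-N}$. There are at most $2^{1.1N}$ choices of $I$.

Fix an outcome with all these properties. Then $|V|\ge0.7N$. We will make constant every gate that is demanded by a variable of $V$. This gives (a). It also makes $j$ ignore $i$ whenever $i\in V$ and $(i,j)$ is marked, so item 4 gives (b).

Let $g$ be such a gate, and let $c_g$ be the number of its variables in $V$. All $c_g$ of them demand $g$. Since $f_g\ge1/\eta\ge\lambda^2$, at least $f_g/2$ of its variables lie outside $V$.

The weighted sum of these outside variables is an integer. Once they are fixed, $g$ is constant unless this sum takes one of at most $2Mc_g$ values. Thus we must avoid at most $2Mc_g$ hyperplanes for $g$, each with support of size at least $f_g/2$. By item 3 and the definition of $V$, the load of a variable $v\notin V$ is at most

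$$4M\sum_{i\in V}\ \sum_{\substack{g\ni v\\ i\text{ demands }g}}\frac1{f_g}\le4M\eta\lambda=\frac1{2R}.$$

Lemma 6 supplies the required values. ∎

### 3.5 The Upper Two Levels

It remains to make the exceptional second–level gates constant. Doing so removes some variables, which may make further gates exceptional. Lemma 1 accommodates this. The final step is the discriminator argument of Hajnal and others [5].

**Theorem 2** *Let a layered depth–3 threshold circuit compute the parity of $n$ variables. Suppose that its weights have magnitude at most $M$ at level 1 and at most $2^b$ at levels 2 and 3. Suppose also that at most $nK$ edges enter level 1 and at most $nK'$ enter level 2, where $M,b,K,K'\ge1$. Then*

$$KK'\ge\frac{n}{M^2\,b^3\,2^{O(\log^{2/3}n\,\log\log n)}}.$$

**Proof:** We may assume that $KK'$, $M$ and $b$ are at most $n$. Put $D=\lceil b+3\lambda\rceil$. We show that $\Delta<300D/h_D$. This proves the theorem, since

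$$\Delta=\frac{\eta^2\lfloor n/2\rfloor}{60000\,KK'},\qquad\frac1\eta=O(M\Lambda^2\lambda^4),\qquad\frac D{h_D}=O(b^3\Lambda^2\lambda^5).$$

Suppose instead that $\Delta\ge300D/h_D$, and apply lemma 7. By (a), each second–level gate is now a threshold function of the variables in $V$, with integer weights of magnitude at most $W=n^22^b$.

For $I\subseteq V$ with $|V\setminus I|\le N/5$, call a second–level gate *exceptional for $I$* if it ignores fewer than $\Delta/4$ variables of $I$. Let $\mathcal G(I)$ be the family of weight vectors of these gates. It can only grow as $I$ shrinks, and by (b) it has at most $k=20/q$ members. Moreover

$$\frac{3k\log_2(nW)}{h_D}\le\frac{60D}{q\,h_D}\le\frac N5.$$

By lemma 1, some such $I$ is $h_D$–balanced for $\mathcal G(I)$. Fix the variables of $V\setminus I$ arbitrarily.

Partition $I$ into $D$ nonempty parts so that every gate that is not exceptional for $I$ ignores a variable in each part. A uniformly random partition fails with probability at most $(n^2+1)De^{-\Delta/(4D)}<1$, so this is possible.

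Lemma 4 gives a product $\mu$ of smooth distributions on the parts, on whose support every exceptional gate is constant. By lemma 5, $|\mathbf E_\mu[\chi]|\le2^{-D}$, and $|\mathbf E_\mu[\chi y_j]|\le2^{-D}$ for the output $y_j$ of every second–level gate. Here $\chi$ is the parity of the variables in $I$.

Let the output gate compute the sign of $Y=\sum_ju_jy_j-\theta$. The circuit is not constant, so $|\theta|\le\sum_j|u_j|\le n^22^b$. The restricted circuit computes $\pm\chi$, so $\chi Y$ has constant sign and magnitude at least $1/2$. Hence

$$\frac12\le|\mathbf E_\mu[\chi Y]|\le2n^22^b\cdot2^{-D}\le\frac2n,$$

a contradiction. ∎

Taking $K=K'$ and comparing with theorem 1, we obtain the edge complexity.

**Theorem 3** *Any depth–3 threshold circuit for the parity of $n$ variables, with integer weights of magnitude $n^{o(1)}$ at level 1 and $2^{n^{o(1)}}$ at levels 2 and 3, has at least $n^{3/2-o(1)}$ edges. The exponent $3/2$ is attained with weights $\pm1$.*

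**Remark:** The factor $M^2$ comes from lemma 7, where a gate is made constant by excluding its critical values one at a time. This is also why the proof does not iterate: eliminating a level merges edges and so enlarges the weights of the next.

**Problem 1** *Does theorem 3 hold for polynomially bounded first–level weights? Is the construction of [10] optimal at depth 4?*
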